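\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
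\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polynomial-Time Agnostic Learning of\\ Polynomial Threshold Functions from Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study agnostic learning of degree-$k$ \emph{polynomial threshold functions} (PTFs) with membership queries. The input is drawn from an unknown product distribution on $\R^n$, the labels are arbitrary, and the goal is error at most $\opt+\varepsilon$, where $\opt$ is the error of the best degree-$k$ PTF. We give an improper learner that runs in time
\[
    (n/\varepsilon)^{2^{O(k)}},
\]
which is polynomial in both $n$ and $1/\varepsilon$ for every constant degree. To our knowledge, the best previous bound was $n^{\mathrm{poly}(1/\varepsilon)}$, already for $k=2$ under the Gaussian distribution or the uniform distribution on the cube. The main ingredient is an improper Goldreich--Levin algorithm of every order. Given queries to a bounded function, it finds a function of norm at most one whose correlation with it is within $\varepsilon$ of that of the best degree-$k$ polynomial phase. The algorithm eliminates the variables one at a time, using linear contractions that depend on the remaining variables and are learned by recursion on the degree. It uses no inverse theorem for the Gowers norms. We also obtain polynomial-time query algorithms for learning intersections of polynomially many constant-degree PTFs and, under the uniform distribution, for agnostically learning constant-degree polynomials over $\FF_2$.
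\end{abstract}

\section{Introduction}\label{sec:intro}

An agnostic learner makes no assumption about the labels, and must predict almost as well as the best classifier in a reference class \cite{KSS94}. Signs of low-degree polynomials are among the most basic reference classes. They include halfspaces, ellipsoids, and the classifiers computed by polynomial-kernel methods. From random examples, the standard way to compete with them is $L_1$ polynomial regression \cite{KKMS08}, whose running time is exponential in a power of the inverse accuracy. There is strong evidence that this cost cannot be avoided, even for Gaussian inputs \cite{DKPZ21,DKR23,Tie23}. That evidence does not apply to a learner that may choose which inputs are labeled.

To be precise, let $x\in\R^n$ be drawn from a product distribution $\mu$, and let its label $Y\in\{\pm1\}$ depend on $x$ in any way. A \emph{degree-$k$ polynomial threshold function} (PTF) is a classifier $c(x)=\sgn(P(x))$, where $P$ is a real polynomial of degree at most $k$. Write
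\[
    \err(h)=\Pb(h(x)\neq Y),
    \qquad
    \opt=\inf\{\err(c): c\text{ is a degree-}k\text{ PTF}\}.
\]
The learner may sample from $\mu$ and may ask for the label of any point, which is called a \emph{membership query}. It must output an efficiently computable classifier $h$ with $\err(h)\le\opt+\varepsilon$.

Queries give polynomial-time agnostic learners for parities \cite{GL89,KM93} and decision trees \cite{GKK08} under the uniform distribution. They do not help when the learner must handle every input distribution \cite{Fel09}. For Gaussian inputs, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ24} used queries to learn halfspaces in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$. They left open whether improper learners need superpolynomial time. Their method reduces the dimension, so among PTFs it covers those that depend on few directions. For general PTFs of degree $k\ge2$, the best bounds we know of make no use of queries. They are $n^{\widetilde O(k^2/\varepsilon^2)}$ for Gaussian inputs \cite{Kan11,PSW26} and, for fixed $k$, $n^{\mathrm{poly}(1/\varepsilon)}$ on the cube \cite{DRST14,HKM14,Kan14a}.

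\subsection{Our Contributions and Techniques}

We address two questions. The first concerns correlation with the oscillating function $e^{\ii P}$, and the second concerns classification by $\sgn(P)$. Our answer to the first drives our answer to the second. Section~\ref{sec:setup} gives the definitions and access models.

Let $[q]=\{1,\ldots,q\}$. Call $g:[q]^n\to\CC$ a \emph{degree-$k$ phase} if $g=e^{\ii P}$, where $P$ is a sum of real functions that each depend on at most $k$ coordinates. For example, $(-1)^{p(x)}$ is a degree-$k$ phase whenever $p$ is a polynomial of degree at most $k$ over $\FF_2$. Inner products and norms below are taken under the uniform distribution.

\begin{question}[Polynomial Phases]\label{q:phases}
Suppose that a bounded function $f$ has correlation $\varepsilon$ with an unknown phase of constant degree. Can we use queries to find, in time $\mathrm{poly}(n,q,1/\varepsilon)$, an explicit function that has comparable correlation with $f$?
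\end{question}

Our first result says that we can, and that almost none of the correlation need be lost.

\begin{theorem}[Thm.~\ref{thm:phases} informal]
Given queries to $f:[q]^n\to\CC$ with $|f|\le1$, one can construct in time $(nq/\varepsilon)^{2^{O(k)}}$ a program for a function $h$ such that
\[
    \|h\|\le1
    \qquad\text{and}\qquad
    \E\,\re\ip fh\ \ge\ \sup_{g\text{ a degree-}k\text{ phase}}|\ip fg|-\varepsilon .
\]
Evaluating $h$ requires no further queries.
\end{theorem}

Over $\FF_2$, higher-order Goldreich--Levin algorithms have been developed for degree two \cite{TW14,BC25} and, with a superpolynomial loss in correlation, for degree three \cite{KLT23}. Those algorithms return a polynomial, which ours does not. We know of no earlier algorithm, proper or improper, that answers Question~\ref{q:phases} for $\FF_2$-polynomials of degree $k\ge3$.

\begin{question}[Polynomial Threshold Functions]\label{q:ptf}
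Can PTFs of constant degree be agnostically learned with queries in time $\mathrm{poly}(n,1/\varepsilon)$, under the Gaussian distribution or the uniform distribution on the cube?
\end{question}

Our second result gives a positive answer for every product distribution. The learner does not need to know the marginals, and the coefficients of the polynomial are unrestricted.

\begin{theorem}[Thm.~\ref{thm:ptf} informal]
Under any product distribution on $\R^n$, degree-$k$ PTFs can be learned with queries to error $\opt+\varepsilon$ in time $(n/\varepsilon)^{2^{O(k)}}$. If the labels are given by an intersection or a majority vote of $\ell$ degree-$k$ PTFs, then error $\varepsilon$ can be achieved in time $(n\ell/\varepsilon)^{2^{O(k)}}$.
\end{theorem}

On the uniform cube, the same method agnostically learns $\FF_2$-polynomials of constant degree in polynomial time. It also learns depth-three circuits with a majority gate at the top, threshold or symmetric gates in the middle, and constant fan-in at the bottom (Corollary~\ref{cor:boolean}). The exponents are large, and we have not tried to optimize them.

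\paragraph{Proper versus improper learning.}
Our hypothesis is a product of input-dependent matrices, or a classifier built from such products. It is not a PTF. Some freedom of this kind appears necessary: under the Small-Set Expansion hypothesis, no proper query learner for Gaussian halfspaces runs in time $\mathrm{poly}(n,1/\varepsilon)$ \cite{DKKTZ24}. Queries also appear necessary, by the lower bounds based on Learning with Errors in \cite{DKR23,Tie23}.

\paragraph{Proof overview: polynomial phases.}
Split the input into a prefix $\omega$ and a suffix $z$. A degree-one phase is a rank-one matrix in $(\omega,z)$. One can therefore sweep through the coordinates and keep a small space of functions of the prefix, as in the matrix product state learner of \cite{BBK+24}. In degree two this approach fails, because the matrix $(-1)^{\sum_i\omega_iz_i}$ has exponentially many equal singular values.

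What remains true is that, for any two prefixes $\omega,\omega'$, the ratio $g(\omega,z)\overline{g(\omega',z)}$ is a phase of degree $k-1$ in $z$. Fix a list of prefixes, and let $v(z)$ be the vector of values of $g$ on that list. The vector $v(z)$ is as hard to learn as $g$. However, every entry of the matrix $v(z)v(z)^\dagger$ has lower degree, and this matrix is all one needs in order to project onto the line spanned by $v(z)$. So we let the retained space depend on the suffix, and learn that dependence recursively.

After $j$ steps we have $N$ prefixes of length $j$, and a vector $u_j(z)\in\CC^N$ obtained from $f(\cdot,z)$ by an explicit linear contraction. The invariant is that the correlation of $u_j$ with the corresponding vector $v_j$ stays close to $\ip fg$. Appending the next coordinate multiplies the number of prefixes by $q$, and we must bring it back to $N$. Random subsampling preserves the correlation, but it is not a contraction, and its norm would compound exponentially over $n$ steps. We therefore apply a filter $K(z)$ first. The filter is a ridge-regression operator, built by boosting the learner for degree $k-1$. It preserves the correlation with $v$, and its average trace is bounded \emph{independently of $N$}. For $N$ large compared with this bound, filtering followed by subsampling is almost a contraction.

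After subsampling, the target is again a plain vector of values of $g$. Hence the next filter can be evaluated without evaluating the earlier ones, which keeps the hypothesis polynomial in size. After $n$ steps we have an explicit contraction $\Lambda$ for which $\|\Lambda f\|$ is at least about $|\ip fg|$. Its adjoint gives $h$.

\paragraph{Proof overview: polynomial threshold functions.}
On a finite grid, a PTF can be written with integer weights of polynomial bit length. The sign function on the integers in $[-V,V]$ has Fourier $\ell_1$-norm $O(\log V)$. Thus every PTF is exactly a linear combination of phases whose coefficients have polynomial $\ell_1$-norm. Boosting then turns the first result into a classifier with error $\opt+\varepsilon$. To pass from a general product distribution to a grid, we replace each coordinate by its rank among independent samples. These three steps use standard ideas. The new part of the argument is the recursion on the degree in Section~\ref{sec:phases}.

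\subsection{Related Work}\label{sec:related}

\paragraph{Learning threshold functions.}
Guarantees for $L_1$ regression on PTFs come from bounds on noise sensitivity and Gaussian surface area \cite{KOS08,Kan11,DRST14,HKM14,Kan14a,PSW26}. For Gaussian inputs, this method is essentially optimal among statistical query algorithms \cite{DKPZ21}. On the uniform cube, intersections of $\ell$ halfspaces can be learned from examples in time $n^{O(\log(\ell)/\varepsilon^2)}$ \cite{Kan14b}. Functions of $\ell$ halfspaces can be learned with queries in time exponential in $\ell$ \cite{GKM12}.

\paragraph{Higher-order Goldreich--Levin algorithms.}
Reed--Muller codes over $\FF_2$ can be locally list decoded up to their minimum distance \cite{GKZ08}. At the much larger distances relevant here, the list can be exponentially long, and one looks for a single correlated function. The quadratic and cubic algorithms of \cite{TW14,KLT23} do so by making inverse theorems for the Gowers norms algorithmic. Bri\"et and Castro-Silva \cite{BC25} find a quadratic with nearly optimal correlation, using ideas from stabilizer state learning. Lowering the degree by taking a ratio is the classical differencing step behind this subject \cite{Gow01}.

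\paragraph{Sweeps and sampling.}
Extending a bounded collection of prefixes one coordinate at a time goes back to \cite{GL89,KM93}. Linear-algebraic versions appear in the learning of multiplicity automata \cite{BBB+00} and in tensor-train cross approximation \cite{OT10}. The closest precedent for our sweep is the improper agnostic learner for matrix product states of Bakshi et al.~\cite{BBK+24}, which builds on \cite{CPF+10}. Our case $k=1$ is a classical counterpart of that algorithm. These methods need low rank across every cut, which fails for $k\ge2$. The principle that the trace of a ridge operator controls how many coordinates must be sampled is familiar from kernel approximation \cite{AM15}.

\paragraph{Boosting.}
Jackson \cite{Jac97} combined a Goldreich--Levin algorithm with boosting to learn DNF formulas. Our reduction from classification to correlation is a form of distribution-specific agnostic boosting \cite{KK09,Fel10}. We analyze it in the style of \cite{TTV09,GHK+23}, and include the short proof.

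\paragraph{Learning from circuit lower bounds.}
Multiparty communication complexity gives lower bounds for depth-three threshold circuits with small bottom fan-in \cite{HG91,BNS92,Nis93}. The general conversion of natural proofs into learning algorithms \cite{CIKK16} needs a richer circuit class. Karchmer derived from communication bounds both average-case learners \cite{Kar24a} and agnostic query learners with nontrivial savings over exponential time \cite{Kar24b}. Corollary~\ref{cor:boolean} learns every circuit of this depth-three form in polynomial time when the bottom fan-in is constant.

\section{Setup and Assumptions}\label{sec:setup}

This section fixes our normalizations and the two kinds of oracle access that we use.

\paragraph{Norms.}
For a finite set $I$ and $u,v\in\CC^I$, we always use the \emph{normalized} inner product and norm,
\[
    \ip uv=\frac1{|I|}\sum_{\alpha\in I}u_\alpha\overline{v_\alpha},
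    \qquad
    \|u\|^2=\ip uu .
\]
This includes functions on $[q]^n$, where $q\ge2$ and $[q]^0$ is a single point. Matrices act by the usual rule $(Hu)_\alpha=\sum_\beta H_{\alpha\beta}u_\beta$. We write $H^\dagger$ for the conjugate transpose and $\|H\|_F^2=\sum_{\alpha,\beta}|H_{\alpha\beta}|^2$ for the usual, unnormalized, squared Frobenius norm. For a square matrix, $H^\dagger$ is the adjoint of $H$, and $\|Hu\|\le\|H\|_F\|u\|$. A linear map $M:\CC^I\to\CC^J$ is a \emph{contraction} if $\|Mu\|\le\|u\|$ for all $u$. A subscripted expectation such as $\E_z$ is a uniform average over a finite domain. We set $\sgn(0)=1$.

\paragraph{Polynomial phases.}
A function $P:[q]^n\to\R$ is \emph{$k$-local} if it is a sum of functions that each depend on at most $k$ coordinates. Define
\[
    \cP_k=\{e^{\ii P}:P\text{ is }k\text{-local}\},
    \qquad
    \Corr_k(f)=\sup_{g\in\cP_k}|\ip fg| .
\]
The domain will be clear from context. In particular, $\cP_0$ consists of the constants of modulus one. Apart from having modulus one, phases enter the recursion only through the following fact.

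\begin{observation}\label{obs:ratio}
Let $k\ge1$, let $g\in\cP_k$ be defined on $[q]^n$, and let $\omega,\omega'\in[q]^j$. Then $z\mapsto g(\omega,z)\overline{g(\omega',z)}$ belongs to $\cP_{k-1}$ on $[q]^{n-j}$.
\end{observation}

Indeed, in $P(\omega,z)-P(\omega',z)$ the terms that involve only suffix coordinates cancel. Each remaining term involves at most $k-1$ suffix coordinates.

For $k\ge1$, let $\|F\|_{(k)}$ be the infimum of $\sum_i|\lambda_i|$ over all finite representations $F=\sum_i\lambda_ig_i$ with $\lambda_i\in\CC$ and $g_i\in\cP_k$. This quantity satisfies the triangle inequality, and
\begin{equation}\label{eq:duality}
    |\ip fF|\le\|F\|_{(k)}\Corr_k(f).
\end{equation}

\paragraph{Oracles.}
The functions that arise in the recursion can be estimated but not evaluated exactly. We therefore state the first result for a weak form of query access.

\begin{assumption}[Estimation oracle]\label{as:oracle}
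On any input $x\in[q]^n$, the oracle for $f:[q]^n\to\CC$ uses fresh randomness to return a number $Y$ with $\E Y=f(x)$ and $\E|Y|^2\le1$.
\end{assumption}

This implies $|f|\le1$. For classification we use the following model, which includes an arbitrary fixed labeling of $\R^n$.

\begin{assumption}[Product inputs and membership queries]\label{as:product}
The learner can draw independent samples from a product distribution $\mu$ on $\R^n$. On any input $x\in\R^n$, the label oracle uses fresh randomness to return $Y\in\{\pm1\}$, whose mean is an arbitrary measurable function of $x$.
\end{assumption}

\paragraph{Model of computation.}
Estimation oracles return numbers with rational real and imaginary parts, and all of our arithmetic is exact and rational. Time bounds suppress a fixed polynomial in the bit length of the oracle's answers. Drawing a uniform element of a finite range takes one step. Real coordinates of samples from $\mu$ are only stored, compared, and copied into queries. A \emph{program} is deterministic and makes no oracle calls.

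\section{Learning Polynomial Phases}\label{sec:phases}

In this section we answer Question~\ref{q:phases}. We state the guarantee in expectation, because that form passes through the recursion directly.

\begin{theorem}[Learning polynomial phases]\label{thm:phases}
There is a universal constant $C$ such that, for every $k\ge0$, there is a randomized algorithm $\cA_k$ with the following property. Let $n\ge0$, $q\ge2$, $\varepsilon\in(0,1)$, and let $f:[q]^n\to\CC$ satisfy Assumption~\ref{as:oracle}. Then $\cA_k$ outputs a program for a function $h:[q]^n\to\CC$ such that $\|h\|\le1$ always, and
\[
    \E\,\re\ip fh\ge\Corr_k(f)-\varepsilon .
\]
Both $\cA_k$ and the program run in time at most $((n+1)q/\varepsilon)^{C^{k+1}}$.
\end{theorem}

The proof is by induction on $k$, and the inductive step has three parts. Lemma~\ref{lem:filter} learns a filter with small Frobenius norm. Lemma~\ref{lem:resample} turns it into a contraction with fewer output coordinates. Lemma~\ref{lem:compose} composes $n$ such contractions. Throughout, we use the parameters
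\begin{equation}\label{eq:params}
    \tau=\Big\lceil\frac{6n+3}{\varepsilon}\Big\rceil^{-1},
    \qquad
    T=\frac2{\tau^4},
    \qquad
    L=\frac T{\tau^2},
    \qquad
    N=\frac{L^2}{\tau^2},
    \qquad
    m=qN,
\end{equation}
and the index set $I=[N]\times[q]$, which has size $m$.

In the first two lemmas, $Z=[q]^{n'}$ for some $0\le n'<n$. Call a map $v:Z\to\CC^I$ \emph{admissible} if all its entries have modulus one and $v_\alpha\overline{v_\beta}\in\cP_{k-1}$ for all $\alpha,\beta\in I$. A \emph{sampler} for a map $u:Z\to\CC^I$ takes any $z\in Z$ and uses fresh randomness to return a vector $U$ with $\E U=u(z)$ and $\E\|U\|^2\le m$.

\begin{lemma}[Learning a filter]\label{lem:filter}
Let $k\ge1$, and assume Theorem~\ref{thm:phases} for degree $k-1$. Suppose we have a sampler for $u:Z\to\CC^I$, where $\|u(z)\|\le1$ for all $z$. Using $Tm^2$ runs of $\cA_{k-1}$ with accuracy $\tau^2/m^2$, we can construct a program for a map $K:Z\to\CC^{I\times I}$ that always satisfies
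\begin{equation}\label{eq:filter}
    0\preceq K(z)\preceq\Id\quad\text{for all }z,
    \qquad
    \E_z\|K(z)\|_F^2\le T .
\end{equation}
Moreover, for every fixed admissible $v$,
\[
    \E\,\E_z\big|\ip{u(z)-K(z)u(z)}{v(z)}\big|\le2\tau .
\]
\end{lemma}

\begin{proof}
We construct matrix-valued functions $H_0,\ldots,H_{T-1}$ on $Z$, and we often omit the argument $z$. Once $H_0,\ldots,H_{t-1}$ are known, put
\[
    A_t=\sum_{t'<t}H_{t'}H_{t'}^\dagger,
    \qquad
    R_t=(\Id+A_t)^{-1},
    \qquad
    r_t=R_tu .
\]
Since $0\preceq R_t\preceq\Id$, we have $\|r_t(z)\|\le1$ for all $z$. For $\alpha,\beta\in I$, define
\[
    f_{\alpha\beta}(z)=\frac1{m^2}\,r_t(z)_\alpha\overline{r_t(z)_\beta}.
\]
This function has an estimation oracle. Draw two independent vectors $U,U'$ from the sampler at $z$, and return $m^{-2}(R_tU)_\alpha\overline{(R_tU')_\beta}$. The mean is $f_{\alpha\beta}(z)$. The second moment is at most one, since $\E|(R_tU)_\alpha|^2\le m\,\E\|U\|^2\le m^2$.

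Run $\cA_{k-1}$ on each $f_{\alpha\beta}$ with accuracy $\tau^2/m^2$. Call the output $h_{\alpha\beta}$, and set $(H_t)_{\alpha\beta}=h_{\alpha\beta}/m$. Since $\|h_{\alpha\beta}\|\le1$, we always have
\begin{equation}\label{eq:H}
    \E_z\|H_t\|_F^2\le1 .
\end{equation}
After all $T$ rounds, choose $t^*\in\{0,\ldots,T-1\}$ uniformly and output $K=\Id-R_{t^*}$. An eigenvalue $\lambda\ge0$ of $A_{t^*}$ corresponds to the eigenvalue $\lambda/(1+\lambda)$ of $K$. Hence $0\preceq K\preceq\Id$ and $\|K\|_F^2\le\tr K\le\tr A_{t^*}$. Together with \eqref{eq:H}, this proves \eqref{eq:filter}.

It remains to bound the correlation of $u-Ku=r_{t^*}$ with $v$. Expanding the inner products gives, at every $z$,
\[
    |\ip{r_t}v|^2=\sum_{\alpha,\beta}f_{\alpha\beta}\,\overline{v_\alpha}\,v_\beta,
    \qquad
    \ip{r_t}{H_tr_t}=\sum_{\alpha,\beta}f_{\alpha\beta}\,\overline{h_{\alpha\beta}} .
\]
Since $v$ is admissible, the first identity implies $\E_z|\ip{r_t}v|^2\le\sum_{\alpha,\beta}\Corr_{k-1}(f_{\alpha\beta})$. We apply the guarantee of $\cA_{k-1}$ to each of these $m^2$ terms, conditionally on the earlier rounds. The second identity then gives
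\begin{equation}\label{eq:witness}
    \E\,\E_z|\ip{r_t}v|^2
    \le\E\,\E_z\re\ip{r_t}{H_tr_t}+\tau^2
    \le\E\,\E_z\|H_t^\dagger r_t\|+\tau^2,
\end{equation}
where the last step uses $\|r_t\|\le1$.

To control the right-hand side, consider the potential $\Phi_t=\ip{R_tu}u$, which lies in $[0,1]$ at every $z$. The Woodbury identity states that
\[
    R_t-R_{t+1}=R_tH_t\big(\Id+H_t^\dagger R_tH_t\big)^{-1}H_t^\dagger R_t .
\]
Since $0\preceq H_t^\dagger R_tH_t\preceq\|H_t\|_F^2\,\Id$, it follows that
\[
    \Phi_t-\Phi_{t+1}\ge\frac{\|H_t^\dagger r_t\|^2}{1+\|H_t\|_F^2}.
\]
By Cauchy--Schwarz and \eqref{eq:H}, we get $\E_z\|H_t^\dagger r_t\|\le(2\,\E_z[\Phi_t-\Phi_{t+1}])^{1/2}$. The potential differences sum to at most one, so concavity of the square root yields
\[
    \frac1T\sum_{t=0}^{T-1}\E_z\|H_t^\dagger r_t\|\le\sqrt{\frac2T}=\tau^2 .
\]
Averaging \eqref{eq:witness} over $t$ now gives $\E\,\E_z|\ip{r_{t^*}}v|^2\le2\tau^2$. The claim follows from Jensen's inequality.
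\end{proof}

The bound $T$ in \eqref{eq:filter} does not grow with the size $m$ of the matrices. This is why we were free to choose $N$ much larger than $T$ in \eqref{eq:params}, as the next lemma requires.

\begin{lemma}[Resampling by a contraction]\label{lem:resample}
Fix $K$ satisfying \eqref{eq:filter}. Draw $\alpha_1,\ldots,\alpha_N\in I$ independently and uniformly, and define $S:\CC^I\to\CC^N$ by $(Sw)_s=w_{\alpha_s}$. From $K(z)$ and these indices one can compute, in $\mathrm{poly}(m)$ arithmetic operations, a map $M(z):\CC^I\to\CC^N$ that is always a contraction. Moreover, fix any $u,v:Z\to\CC^I$ such that $\|u(z)\|\le1$ for all $z$ and all entries of $v$ have modulus one. Then
\[
    \E\,\E_z\big|\ip{M(z)u(z)}{Sv(z)}-\ip{K(z)u(z)}{v(z)}\big|\le4\tau .
\]
\end{lemma}

\begin{proof}
Fix $z$. Call row $\alpha$ of $K$ \emph{heavy} if $m\sum_\beta|K_{\alpha\beta}|^2>L$. The fraction of heavy rows is at most $\|K\|_F^2/L$. Let $G$ be $K$ with its heavy rows replaced by zero, so that $G$ is a contraction. Write $G_\alpha$ for row $\alpha$ of $G$, and put $Q_\alpha=m\,G_\alpha^\dagger G_\alpha\in\CC^{I\times I}$. Then
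\[
    \ip{Q_\alpha w}w=|(Gw)_\alpha|^2,
    \qquad
    \E_\alpha Q_\alpha=G^\dagger G\preceq\Id,
    \qquad
    \|Q_\alpha\|_F\le L .
\]
Define
\[
    \Delta=\Big\|\frac1N\sum_{s=1}^NQ_{\alpha_s}-G^\dagger G\Big\|_F,
    \qquad
    \rho=1+\tau+\frac{\Delta^2}\tau,
    \qquad
    M=\frac1\rho\,SG .
\]
For every $w$ we have $\|SGw\|^2=\frac1N\sum_s\ip{Q_{\alpha_s}w}w\le(1+\Delta)\|w\|^2$. Since $\rho\ge1+\Delta$, the map $M$ is a contraction. By independence, $\E\Delta^2\le L^2/N=\tau^2$, and hence $\E[\rho-1]\le2\tau$.

Now put $\gamma=\ip{Gu}v$ and $\widehat\gamma=\ip{SGu}{Sv}$, and note that $|\gamma|\le1$. The number $\widehat\gamma$ is an average of $N$ independent variables with mean $\gamma$ and second moment $\|Gu\|^2\le1$. Therefore $\E|\widehat\gamma-\gamma|\le N^{-1/2}\le\tau$, and
\[
    \E\big|\ip{Mu}{Sv}-\gamma\big|
    =\E\Big|\frac{\widehat\gamma}\rho-\gamma\Big|
    \le\E|\widehat\gamma-\gamma|+\E[\rho-1]
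    \le3\tau .
\]
Finally, $Ku-Gu$ has norm at most one and is supported on the heavy rows. Cauchy--Schwarz gives $|\ip{Ku}v-\gamma|\le\|K\|_F/\sqrt L$. The average of this bound over $z$ is at most $\sqrt{T/L}=\tau$.
\end{proof}

We next show how to compose the contractions. For $w\in\CC^N$ and $a\in[q]$, let $w\otimes e_a\in\CC^I$ have entry $w_s$ at $(s,a)$ and zero at $(s,a')$ for $a'\neq a$. With our normalization,
\begin{equation}\label{eq:stack}
    \Big\|\sum_{a\in[q]}w^{(a)}\otimes e_a\Big\|^2=\E_a\|w^{(a)}\|^2 .
\end{equation}

\begin{lemma}[Composing the contractions]\label{lem:compose}
For $1\le j\le n$ and $z\in[q]^{n-j}$, let $M_j(z):\CC^I\to\CC^N$ be a contraction. Define $b_j:[q]^n\to\CC^N$ by
\[
    b_0(x)=(1,\ldots,1),
    \qquad
    b_j(x)=q\,M_j(x_{j+1},\ldots,x_n)\big(b_{j-1}(x)\otimes e_{x_j}\big).
\]
For $0\le j\le n$, $z\in[q]^{n-j}$ and $\phi:[q]^j\to\CC$, put $\Lambda_{j,z}\phi=\E_\omega[\phi(\omega)\,b_j(\omega,z)]$. Then, for $j\ge1$,
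\begin{equation}\label{eq:recursion}
    \Lambda_{j,z}\phi=M_j(z)\sum_{a\in[q]}\big(\Lambda_{j-1,(a,z)}\phi(\cdot,a)\big)\otimes e_a .
\end{equation}
Moreover, every $\Lambda_{j,z}$ is a contraction, and $\E_\omega\|b_j(\omega,z)\|^2\le N$.
\end{lemma}

\begin{proof}
Identity \eqref{eq:recursion} follows from the definition of $b_j$, because the factor $q$ turns the average over the last coordinate of $\omega$ into a sum. The map $\Lambda_{0,z}$ sends a scalar to the corresponding constant vector, so it is an isometry. By \eqref{eq:stack}, \eqref{eq:recursion} and induction,
\[
    \|\Lambda_{j,z}\phi\|^2\le\E_a\|\phi(\cdot,a)\|^2=\|\phi\|^2 .
\]
In particular, $|(\Lambda_{j,z}\phi)_s|\le\sqrt N\|\phi\|$ for each $s\in[N]$. Taking $\phi=\overline{b_j(\cdot,z)_s}$ gives $\E_\omega|b_j(\omega,z)_s|^2\le N$. Averaging over $s$ proves the last claim.
\end{proof}

The statements of the lemma for a given $j$ involve only $M_1,\ldots,M_j$. We may therefore use them while the later maps are still to be constructed.

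\begin{proof}[Proof of Theorem~\ref{thm:phases}]
We first treat $k\ge1$, assuming the theorem for $k-1$. The base case appears at the end.

\emph{The sweep.}
The algorithm constructs programs for $M_1,\ldots,M_n$ in this order. With the notation of Lemma~\ref{lem:compose}, define, for $z\in[q]^{n-j}$,
\[
    u_j(z)=\Lambda_{j,z}f(\cdot,z)\in\CC^N,
    \qquad
    u_j'(z)=\sum_{a\in[q]}u_{j-1}(a,z)\otimes e_a\in\CC^I .
\]
Both vectors have norm at most one, because $|f|\le1$. By \eqref{eq:recursion}, $u_j(z)=M_j(z)u_j'(z)$.

Suppose that $M_1,\ldots,M_{j-1}$ have been constructed. Then $u_j'$ has the following sampler. Given $z$, draw $\omega\in[q]^j$ uniformly, query the oracle at $x=(\omega,z)$ to obtain $Y$, and return $qY\,b_{j-1}(x)\otimes e_{x_j}$. The mean is $u_j'(z)$. By \eqref{eq:stack} and Lemma~\ref{lem:compose}, the expected squared norm is at most $q^2\cdot N/q=m$. We apply Lemma~\ref{lem:filter} to $u_j'$ to obtain $K_j$. We then apply Lemma~\ref{lem:resample} to $K_j$, with fresh indices, to obtain $S_j$ and $M_j$.

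\emph{The correlation is preserved.}
Fix $g\in\cP_k$. For the analysis, we attach a prefix $\pi_{j,s}\in[q]^j$ to each $s\in[N]$. All $\pi_{0,s}$ are empty. If the $s$-th index drawn in step $j$ is $(s',a)$, then $\pi_{j,s}=(\pi_{j-1,s'},a)$. Define
\[
    v_j(z)_s=g(\pi_{j,s},z),
    \qquad
    v_j'(z)_{(s,a)}=g(\pi_{j-1,s},a,z),
    \qquad
    \kappa_j=\E_z\ip{u_j(z)}{v_j(z)} .
\]
Then $\kappa_0=\ip fg$ and $v_j=S_jv_j'$. Consequently,
\[
    \kappa_{j-1}=\E_z\ip{u_j'}{v_j'},
    \qquad
    \kappa_j=\E_z\ip{M_ju_j'}{S_jv_j'} .
\]
Condition on the first $j-1$ steps. This fixes $u_j'$ and $v_j'$, and $v_j'$ is admissible by Observation~\ref{obs:ratio}. We compare both $\kappa_{j-1}$ and $\kappa_j$ with $\E_z\ip{K_ju_j'}{v_j'}$. The first difference has expected absolute value at most $2\tau$, by Lemma~\ref{lem:filter}. The second has expected absolute value at most $4\tau$, by Lemma~\ref{lem:resample} applied conditionally on $K_j$. Thus $\E|\kappa_j-\kappa_{j-1}|\le6\tau$.

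After $n$ steps the suffix is empty. Write $\Lambda$ for the final contraction, so that $u_n=\Lambda f$. Since $\|v_n\|=1$, we have $\|u_n\|\ge|\kappa_n|$, and so $\E\|u_n\|\ge|\ip fg|-6n\tau$. The algorithm does not depend on $g$, and therefore
\begin{equation}\label{eq:survives}
    \E\|u_n\|\ge\Corr_k(f)-6n\tau .
\end{equation}

\emph{The output.}
Let $\widehat u$ be the average of $N/\tau^2$ independent copies of $Y\,b_n(x)$, where $x$ is uniform and $Y$ is the oracle's answer at $x$. Conditionally on the sweep, each copy has mean $u_n$ and expected squared norm at most $N$. Hence $\E\|\widehat u-u_n\|\le\tau$.

Obtain $w$ from $\widehat u/\|\widehat u\|$ by rounding all real and imaginary parts toward zero to multiples of $\tau/2$. If $\widehat u=0$, take $w=0$. Then $\|w\|\le1$ and $\re\ip{\widehat u}w\ge(1-\tau)\|\widehat u\|$. The algorithm outputs
\[
    h(x)=\ip w{b_n(x)} .
\]
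Every $\phi:[q]^n\to\CC$ satisfies $\ip\phi h=\ip{\Lambda\phi}w$. Since $\Lambda$ is a contraction, $\|h\|\le1$. Using $\|u_n\|\le1$, we also get
\[
    \re\ip fh=\re\ip{u_n}w
    \ge(1-\tau)\|\widehat u\|-\|\widehat u-u_n\|
    \ge\|u_n\|-\tau-2\|\widehat u-u_n\| .
\]
By \eqref{eq:survives}, the expectation is at least $\Corr_k(f)-(6n+3)\tau\ge\Corr_k(f)-\varepsilon$.

\emph{The base case.}
For $k=0$ we have $\Corr_0(f)=|\E_xf(x)|$. We skip the sweep and run only the output step, with $N=1$, $b_n\equiv1$ and $\Lambda\phi=\E_x\phi(x)$. The same calculation applies.

The time bound is verified in Appendix~\ref{app:time}.
\end{proof}

\begin{remark}[Comparison with proper algorithms]
The algorithms of \cite{TW14,KLT23} decode many derivatives of $f$, and must then show that the answers fit together into one polynomial. That step is where additive combinatorics enters. In Lemma~\ref{lem:filter}, the functions $h_{\alpha\beta}$ are learned separately and need not be consistent with each other. They are used only to decrease a potential. The price is that we do not find a polynomial, and that Theorem~\ref{thm:phases} does not prove an inverse theorem.
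\end{remark}

\section{Learning Polynomial Threshold Functions}\label{sec:ptf}

We now answer Question~\ref{q:ptf}. To treat single PTFs and votes of PTFs together, we use the loss
\[
    \psi(t)=\max\Big\{0,\ \frac{1-t}2,\ -t\Big\}.
\]
It is $1$-Lipschitz, it vanishes for $t\ge1$, and $\psi(-1)=1$. In particular, $\E\,\psi(Yc(x))=\err(c)$ for every $\{\pm1\}$-valued $c$. Let $\cF_{k,W}$ be the set of finite sums $\sum_iw_ic_i$, where the $c_i$ are degree-$k$ PTFs on $\R^n$ and the real weights satisfy $\sum_i|w_i|\le W$.

\begin{theorem}[Learning polynomial threshold functions]\label{thm:ptf}
Let $n,k,W\ge1$ be integers and let $\varepsilon,\delta\in(0,1/2)$. Under Assumption~\ref{as:product}, there is an algorithm that runs in time $(nW/\varepsilon)^{2^{O(k)}}\log^2(1/\delta)$ and outputs a classifier $h$ such that, with probability at least $1-\delta$,
\[
    \err(h)\le\inf_{F\in\cF_{k,W}}\E\,\psi(YF(x))+\varepsilon .
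\]
The classifier can be evaluated within the same time bound, without samples or queries. In particular, taking $W=1$ gives $\err(h)\le\opt+\varepsilon$.
\end{theorem}

We start with the boosting step, on a uniform grid.

\begin{proposition}[From correlation to classification]\label{prop:boost}
Let $x$ be uniform on $[q]^n$, and suppose that its label $Y\in\{\pm1\}$ can be sampled at any chosen point. Let $k,B\ge1$ be integers and let $\varepsilon\in(0,1)$. In time $(nqB/\varepsilon)^{2^{O(k)}}$ one can construct a program for a classifier $h$, running within the same time bound, such that
\[
    \E\,\err(h)\le\inf\big\{\E\,\psi(YF(x)):F\text{ real-valued},\ \|F\|_{(k)}\le B\big\}+\varepsilon .
\]
\end{proposition}

\begin{proof}
We may assume that $\varepsilon$ is the reciprocal of an integer. Let $y(x)=\E[Y\mid x]$, and set $\lambda=\varepsilon/(4B^2)$ and $J=4B^2/\varepsilon^2$. We construct functions $p_t:[q]^n\to[-1,1]$, starting from $p_0=0$.

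In round $t$, the function $f_t=(y-p_t)/2$ has the estimation oracle $(Y-p_t(x))/2$. Run $\cA_k$ on it with accuracy $\varepsilon/(2B)$ to obtain $h_t$. Then put
\[
    \phi_t=B\re h_t-\sgn(p_t),
    \qquad
    p_{t+1}=\max\{-1,\min\{1,p_t+\lambda\phi_t\}\}.
\]
The output is $h=\sgn(p_t)$ for a uniformly random $t\in\{0,\ldots,J-1\}$.

We have $\|\phi_t\|\le2B$, and clipping to $[-1,1]$ does not increase the distance to $y$. Hence
\[
    \|y-p_{t+1}\|^2\le\|y-p_t\|^2-2\lambda\ip{y-p_t}{\phi_t}+4\lambda^2B^2 .
\]
Summing over $t$ and using $\|y\|\le1$ gives
\begin{equation}\label{eq:regret}
    \frac1J\sum_{t<J}\ip{y-p_t}{\phi_t}\le\frac1{2\lambda J}+2\lambda B^2=\varepsilon .
\end{equation}
Fix a real-valued $F$ with $\|F\|_{(k)}\le B$. By \eqref{eq:duality} and Theorem~\ref{thm:phases},
\[
    \E\ip{y-p_t}F\le2B\,\E\Corr_k(f_t)\le\E\ip{y-p_t}{B\re h_t}+\varepsilon .
\]
Combining this with \eqref{eq:regret}, we obtain
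\begin{equation}\label{eq:gap}
    \frac1J\sum_{t<J}\E\ip{y-p_t}{F-\sgn(p_t)}\le2\varepsilon .
\end{equation}

Finally, all $Y\in\{\pm1\}$, $p\in[-1,1]$ and $F\in\R$ satisfy
\begin{equation}\label{eq:pointwise}
    (Y-p)(F-\sgn(p))\ge2\cdot\one\{\sgn(p)\neq Y\}-2\psi(YF).
\end{equation}
To see this, write the left-hand side as $(1-Yp)(YF-Y\sgn(p))$. If $\sgn(p)=Y$, then $1-Yp\in[0,1]$, so the product is at least $\min\{0,YF-1\}\ge-2\psi(YF)$. Otherwise $1-Yp\in[1,2]$, so the product is at least $\min\{YF+1,2(YF+1)\}\ge2-2\psi(YF)$.

Averaging \eqref{eq:pointwise} over $(x,Y)$ shows that the inner product in \eqref{eq:gap} is at least $2\err(\sgn(p_t))-2\,\E\,\psi(YF(x))$. This proves the error bound. The time bound follows from Theorem~\ref{thm:phases}, since $p_t(x)$ is computed from $h_0(x),\ldots,h_{t-1}(x)$.
\end{proof}

To apply the proposition, we need to know that thresholds have small norm. We prove this in Appendix~\ref{app:threshold}.

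\begin{lemma}[Thresholds are short combinations of phases]\label{lem:threshold}
If $k\ge1$ and $P:[q]^n\to\R$ is $k$-local, then $\|\sgn(P)\|_{(k)}\le3(nq+1)^{2k}$.
\end{lemma}

We also need to move from $\mu$ to a grid. A \emph{random table} $\Xi$ is obtained by drawing $q$ independent points from $\mu$ and sorting each coordinate separately. For $a\in[q]^n$, let $\Xi(a)\in\R^n$ be the point whose $j$-th coordinate is the $a_j$-th smallest value in coordinate $j$. The next lemma, proved in Appendix~\ref{app:ranks}, says that the value of a PTF at $\Xi(a)$ is almost determined by $a$.

\begin{lemma}[Ranks almost determine a PTF]\label{lem:ranks}
Let $\Xi,\Xi'$ be random tables and let $a$ be uniform on $[q]^n$, all independent. Every degree-$k$ PTF $c$ satisfies
\[
    \Pb\big(c(\Xi(a))\neq c(\Xi'(a))\big)\le kn\sqrt{2/q}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ptf}]
Put $\eta=\varepsilon/8$, $q=\lceil8(Wkn/\eta)^2\rceil$ and $B=3W(nq+1)^{2k}$. Let $\psi^*$ be the infimum in the theorem. Taking $F=0$ shows that $\psi^*\le1/2$.

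\emph{Reduction to a grid.}
Let $\mathcal R$ consist of $q-1$ independent reference points from $\mu$, together with an independent uniformly random tie-breaking order on $q$ items for each coordinate. For $x\in\R^n$, let $a_{\mathcal R}(x)\in[q]^n$ list the rank of each $x_j$ among itself and the $j$-th coordinates of the reference points.

Draw $x\sim\mu$ and its label $Y$ independently of $\mathcal R$, and put $a=a_{\mathcal R}(x)$. Let $\Xi$ be the table formed by $x$ and the reference points, so that $x=\Xi(a)$. The $q$ values in each coordinate are exchangeable, and different coordinates are independent. Hence $a$ is uniform on $[q]^n$ and independent of $\Xi$. We can therefore sample $Y$ conditionally on any value of $a$, by drawing a fresh table and querying the label of the point that $a$ selects.

Apply Proposition~\ref{prop:boost} to the pair $(a,Y)$, with parameters $B$ and $\eta$. Call the result $h_0$. Then draw and store one fresh copy of $\mathcal R$, and set $h(x)=h_0(a_{\mathcal R}(x))$. Averaged over this copy, $\err(h)$ equals the error of $h_0$ on $(a,Y)$.

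\emph{The comparator on the grid.}
Fix $F=\sum_iw_ic_i\in\cF_{k,W}$, and let $\Xi'$ be an independent table. A monomial of degree at most $k$ involves at most $k$ coordinates. So, for each fixed $\Xi'$, the map $a\mapsto c_i(\Xi'(a))$ is the sign of a $k$-local function. By Lemma~\ref{lem:threshold}, $\|F\circ\Xi'\|_{(k)}\le B$. Since $\psi$ is $1$-Lipschitz, Lemma~\ref{lem:ranks} gives
\[
    \E\,\psi\big(YF(\Xi'(a))\big)
    \le\E\,\psi(YF(x))+2Wkn\sqrt{2/q}
    \le\E\,\psi(YF(x))+\eta .
\]
Some fixed table $\Xi'$ therefore satisfies the same bound. Proposition~\ref{prop:boost} now yields $\E\,\err(h)\le\psi^*+2\eta$.

\emph{Amplification.}
Since $\psi^*+4\eta\le1$, Markov's inequality gives
\[
    \Pb\big(\err(h)>\psi^*+4\eta\big)\le\frac{\psi^*+2\eta}{\psi^*+4\eta}\le1-2\eta .
\]
Repeat the construction independently $\lceil\log(2/\delta)/(2\eta)\rceil$ times. With probability at least $1-\delta/2$, some candidate has error at most $\psi^*+4\eta$. By Hoeffding's inequality, $O(\eta^{-2}\log(1/(\eta\delta)))$ fresh labeled examples estimate all the errors to within $2\eta$, with probability at least $1-\delta/2$. When both events occur, the candidate with the smallest empirical error has true error at most $\psi^*+8\eta=\psi^*+\varepsilon$.

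Finally, $nqB/\eta\le(nW/\varepsilon)^{O(k)}$, which gives the stated running time.
\end{proof}

\begin{remark}[Intersections and majority votes]
Suppose that $Y=1$ exactly when $c_1(x)=\cdots=c_\ell(x)=1$, where the $c_i$ are degree-$k$ PTFs. Then $F=\sum_ic_i-(\ell-1)$ satisfies $YF\ge1$ everywhere. If instead $Y=\sgn(\sum_ic_i)$, the same holds for $F=2\sum_ic_i+1$. In both cases $F\in\cF_{k,2\ell+1}$ has zero loss. Theorem~\ref{thm:ptf} thus gives error $\varepsilon$ in time $(n\ell/\varepsilon)^{2^{O(k)}}\log^2(1/\delta)$.
\end{remark}

We close with two consequences for Boolean functions.

\begin{corollary}[Polynomials over $\FF_2$ and depth-three circuits]\label{cor:boolean}
Let $x$ be uniform on $\{0,1\}^n$, let $k\ge1$, and let $\varepsilon,\delta\in(0,1/2)$. With membership queries, the following can be done with probability at least $1-\delta$.
\begin{enumerate}
    \item For arbitrary labels, find in time $(n/\varepsilon)^{2^{O(k)}}\log^2(1/\delta)$ a classifier with error at most $\min_p\err((-1)^p)+\varepsilon$. The minimum is over polynomials $p$ over $\FF_2$ of degree at most $k$.
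    \item Suppose that the labels are computed by a depth-three circuit with $\ell$ wires. Its top gate is a majority, each middle gate is symmetric or a threshold gate with arbitrary weights, and each bottom gate is any function of at most $k$ input bits. Find in time $(n\ell/\varepsilon)^{2^{O(k)}}\log^2(1/\delta)$ a classifier with error at most $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use Proposition~\ref{prop:boost} with $q=2$, followed by the amplification step above. For the first claim, $(-1)^p\in\cP_k$, so $B=1$ suffices.

For the second claim, view the middle gates $c_i$ as $\{\pm1\}$-valued. A threshold gate satisfies $\|c_i\|_{(k)}\le3(2n+1)^{2k}$, by Lemma~\ref{lem:threshold}. A symmetric gate is a function of a $k$-local sum with values in $\{0,\ldots,\ell\}$. Expanding that function in the characters of $\mathbb Z_{\ell+1}$ gives $\|c_i\|_{(k)}\le\sqrt{\ell+1}$, by Parseval and Cauchy--Schwarz. Thus $F=2\sum_ic_i+1$ has zero loss, and $\|F\|_{(k)}\le(2n\ell)^{O(k)}$.
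\end{proof}

\bigskip
{\noindent\LARGE\bfseries Appendix}
\appendix

\section{Omitted Content from Section~\ref{sec:phases}}

\subsection{Running Time and Bit Length}\label{app:time}

Let $\sigma=(n+1)q/\varepsilon\ge2$ be the \emph{size} of an instance, and let $C_0$ be a sufficiently large universal constant. All parameters in \eqref{eq:params} are polynomial in $\sigma$. For $k\ge1$, the algorithm $\cA_k$ makes $nTm^2$ calls to $\cA_{k-1}$, each on an instance of size at most $\sigma^{C_0}$.

\paragraph{Number of operations.}
Let $\mathcal T_k(\sigma)$ bound the number of operations made by $\cA_k$, and by the program it outputs, on instances of size at most $\sigma$. An oracle call counts as one operation. We have $\mathcal T_0(\sigma)\le\sigma^{C_0}$.

To evaluate $M_j(z)$, or a matrix $R_t(z)$ from step $j$, we evaluate at most $Tm^2$ programs returned by $\cA_{k-1}$ and do polynomially many further operations. These programs make no oracle calls. In particular, they never invoke $M_1,\ldots,M_{j-1}$, although those maps were used in training them. So $b_j(x)$ and $h(x)$ can be evaluated in $\mathrm{poly}(\sigma)\,\mathcal T_{k-1}(\sigma^{C_0})$ operations.

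The same bound covers one call to the oracle for $f_{\alpha\beta}$. Such a call needs two calls to the oracle for $f$, two evaluations of $b_{j-1}$, and one evaluation of $R_t$. Each recursive run makes at most $\mathcal T_{k-1}(\sigma^{C_0})$ such calls. Hence
\[
    \mathcal T_k(\sigma)\le\sigma^{C_0}\,\mathcal T_{k-1}(\sigma^{C_0})^2 .
\]
It follows that $\mathcal T_k(\sigma)\le\sigma^{d_k}$, where $d_0=C_0$ and $d_k=C_0+2C_0d_{k-1}$. By induction, $d_k\le(3C_0)^{k+1}$.

\paragraph{Bit length.}
All operations are rational. Lemma~\ref{lem:resample} uses only $\Delta^2$, and the rounding of $\widehat u/\|\widehat u\|$ can be done by comparing squares.

Apart from its subprograms, the program for $h$ stores only the parameters, the random indices, and the rounded vector $w$. Their lengths are polynomial in $\sigma$, whatever the oracle answered. Each $M_j(z)$ is obtained from subprogram values by a bounded number of stages of matrix sums, products, comparisons and inversions. The value $h(x)$ is then obtained from a product of $n$ matrices. Clearing denominators and using fraction-free elimination, all numbers involved are longer than the subprogram values by at most a factor $\mathrm{poly}(\sigma)$. Their length $\mathcal B_k(\sigma)$ therefore satisfies $\mathcal B_k(\sigma)\le\sigma^{C_0}\mathcal B_{k-1}(\sigma^{C_0})$, and so $\mathcal B_k(\sigma)\le\sigma^{d_k}$.

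If the oracle for $f$ returns numbers of length $\mathcal B$, then the simulated oracle answers and the vector $\widehat u$ have length at most $\sigma^{C_0}(\mathcal B+\mathcal B_k(\sigma))$. The recursion has depth $k$, so every number in the computation has length at most $\mathcal B\,\sigma^{2^{O(k+1)}}$. This proves the time bound in Theorem~\ref{thm:phases}.

\section{Omitted Content from Section~\ref{sec:ptf}}

\subsection{Thresholds as Combinations of Phases}\label{app:threshold}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Write $c=\sgn(P)$. We first pass to bounded integer weights, by the classical argument of \cite{MTT61}. The $k$-local functions are spanned by the indicators that fix the values of at most $k$ coordinates. Choose a basis $\chi_1,\ldots,\chi_D$ among these indicators. Then $D\le(nq+1)^k$.

The domain is finite, so after adding a small positive constant to $P$ and rescaling, we have $cP\ge1$ everywhere. Thus the polyhedron
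\[
    \Big\{\lambda\in\R^D:\ c(x)\sum_{i=1}^D\lambda_i\chi_i(x)\ge1\text{ for all }x\in[q]^n\Big\}
\]
is nonempty. It contains no line, because the $\chi_i$ are linearly independent, and so it has a vertex. That vertex solves a nonsingular $D\times D$ system with entries in $\{0,\pm1\}$ and all-ones right-hand side. By Cramer's rule, multiplying it by the absolute value of the determinant gives integer weights of magnitude at most $D!$. We obtain an integer-valued $k$-local function $\widetilde P$ with
\[
    1\le c\widetilde P\le V,
    \qquad\text{where }V=D\cdot D! .
\]

Identify $\{-V,\ldots,V\}$ with $\mathbb Z_{2V+1}$, and expand $\sgn(t)=\sum_{|r|\le V}\widehat s_r\,e^{2\pi\ii rt/(2V+1)}$ on this set. Then $|\widehat s_0|\le1$. Since $\sgn(t)=2\cdot\one\{0\le t\le V\}-1$, summing a geometric series gives, for $r\neq0$,
\[
    |\widehat s_r|\le\frac2{(2V+1)\,|\sin(\pi r/(2V+1))|}\le\frac1{|r|}.
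\]
Substituting $t=\widetilde P(x)$ writes $c$ as a combination of elements of $\cP_k$. Hence $\|c\|_{(k)}\le3+2\log V$. Finally, $\log V\le(D+1)\log D\le D^2-1$, so $\|c\|_{(k)}\le3D^2$.
\end{proof}

\subsection{Discretization by Ranks}\label{app:ranks}

\begin{proof}[Proof of Lemma~\ref{lem:ranks}]
Write $x=\Xi(a)$ and $x'=\Xi'(a)$. The pairs $(x_j,x_j')$ are independent across $j$.

Fix $j$ and a half-line $\mathcal H$ of the form $(-\infty,t]$ or $(-\infty,t)$. Let $X$ and $X'$ count the values in coordinate $j$ of the two tables that lie in $\mathcal H$. These are independent and identically distributed binomial variables, each of variance at most $q/4$. We have $x_j\in\mathcal H$ exactly when $a_j\le X$, and likewise for $x_j'$ and $X'$. Therefore
\begin{equation}\label{eq:crossing}
    \Pb\big(\one\{x_j\in\mathcal H\}\neq\one\{x_j'\in\mathcal H\}\big)
    =\frac{\E|X-X'|}q
    \le\frac1{\sqrt{2q}} .
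\end{equation}

Now change $x$ into $x'$ one coordinate at a time. At step $j$, condition on the pairs in all other coordinates. The polynomial defining $c$ becomes a fixed univariate polynomial of degree at most $k$. It is either identically zero or has at most $k$ real roots. In both cases its sign is determined by membership in at most $2k$ half-lines of the above form. By \eqref{eq:crossing}, the value of $c$ changes at this step with probability at most $2k/\sqrt{2q}$. A union bound over the $n$ steps proves the lemma.
\end{proof}

\end{document}
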